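# Worst-case sub-Gaussian variance proxy for symmetrically truncated Gaussian random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barreto, Marchal and Arbel showed that a Gaussian variable truncated symmetrically about its mean is strictly sub-Gaussian: its optimal variance proxy equals its variance. We determine how far this extends to vectors. Truncate a nondegenerate Gaussian vector in $\mathbb R^n$ by $m$ two-sided linear constraints, symmetric about its mean. Consider the ratio of optimal variance proxy to variance, in the worst case over the covariance matrix, the constraints and the linear form. We prove that this ratio exceeds one as soon as $n,m\ge2$, and that it equals $\kappa N+O(\sqrt{N\ln N})$ as $N=\min(n,m/2)\to\infty$, where $\kappa=\max_{t\ge1}(t-1-\ln t)/t^2=0.1018\ldots$. The worst case is asymptotically $\kappa n/2$ for symmetric boxes and $\kappa n$ for symmetric convex sets. The lower bounds are explicit examples. The upper bound controls the Laplace transform by the densities that a tilted law puts on the facets, and uses the method of the recent proof of the logarithmic Brunn–Minkowski inequality.

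## 1. Introduction

The variance proxy of a random variable is the constant that enters its Gaussian concentration inequalities (Boucheron et al., 2013). Its optimal value has been studied for several classical families (Marchal and Arbel, 2017; Arbel et al., 2020; Atouani et al., 2025). The most convenient case is when it equals the variance, since a second moment then controls the whole tail.

**Definition 1.1.** The *optimal variance proxy* $\|Y\|_{\mathrm{vp}}^2$ of a real random variable $Y$ is the least $s^2$ such that
$$\mathbb E\big[e^{t(Y-\mathbb E[Y])}\big]\le e^{s^2t^2/2}\qquad\text{for all }t\in\mathbb R.$$
For a random vector $X$ with invertible covariance matrix, set
$$R(X):=\sup_{\theta\ne0}\frac{\|\langle\theta,X\rangle\|_{\mathrm{vp}}^2}{\operatorname{Var}[\langle\theta,X\rangle]}\ \ge 1 .$$
The vector $X$ is *strictly sub-Gaussian* if $R(X)=1$.

**Truncated random vectors.** Barreto et al. (2024) computed the optimal variance proxy of a Gaussian variable truncated to an interval. They found that $R=1$ exactly when the interval is symmetric about the mean, and they proposed the multivariate Gaussian as a next case. Their formula also shows that $R$ is unbounded without symmetry: a standard normal variable truncated to $(a,+\infty)$ has optimal proxy $1$, while its variance tends to $0$ as $a\to+\infty$. We therefore ask how large $R$ can be under symmetric truncation.

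For any convex truncation, the covariance *before* truncation provides a variance proxy, by the theorem of Prékopa (1973). Liu et al. (2026) use a bound of this kind for half-spaces. It can be arbitrarily larger than the variance *after* truncation, so it says nothing about $R$.

The closest results concern uniform laws on convex bodies. There, it is classical that $R$ is at most of order $n$ and that the cross-polytope has this order (see Brazitikos et al., 2014). Eitan (2021) proved that cones are extremal for moment comparisons of marginals. Letwin and Mikulincer (2026) study the best directions of a convex body, whereas $R$ measures the worst one. We are not aware of an earlier sharp constant for truncated Gaussian vectors, or of a sharp dependence on the number of constraints for either Gaussian or uniform laws.

**Contributions.** We show that strict sub-Gaussianity can already fail for a bivariate normal vector truncated to a centered square. We then determine the worst value of $R$ for $m$ symmetric constraints in dimension $n$, with its exact leading constant. It is governed by $N=\min(n,m/2)$. Thus a box loses a factor linear in the dimension, and asymptotically loses half as much as the worst symmetric convex set. We also obtain the leading term of the worst log-Laplace transform.

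One ingredient, Lemma 2.4, is a form of the logarithmic Brunn–Minkowski inequality. Its proof follows the method of OpenAI (2026), and we claim no novelty for that method. That preprint treats even measures, while the tilted laws we need are not even, so we give the argument in full.

**Outline.** Section 2 states the main theorem and proves the upper bound. Section 3 constructs the matching examples, and Section 4 lists open questions. Appendix A proves Lemma 2.4.

## 2. Truncated normal random vectors

Let $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ positive definite. Let $K=-K$ be a closed convex set with nonempty interior, and let $X_{\mathrm T}$ be $X$ conditioned on $X-\mu\in K$. A *slab* is a set of the form $\{x:|\langle u,x\rangle|\le1\}$.

We write $\rho(n,m)$ for the supremum of $R(X_{\mathrm T})$ over all $\Sigma$ and all intersections $K$ of at most $m$ slabs. The value $m=\infty$ allows every $K$ as above. We write $\rho_{\mathrm{box}}(n)$ for the supremum over all $\Sigma$ and all boxes $K=\prod_i[-a_i,a_i]$. Finally, set
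$$\ell(t):=t-1-\ln t,\qquad \kappa:=\max_{t\ge1}\frac{\ell(t)}{t^2}=0.1018\ldots$$
The maximum is attained at the root $t_*=3.5128\ldots$ of $t-1=2\ln t$.

**Theorem 2.1.** *Let $n\ge2$, $m\in\{2,3,\dots\}\cup\{\infty\}$ and $N=\min(n,m/2)$. Then*
$$\kappa N\ \le\ \rho(n,m)\ \le\ \kappa N+60\sqrt{N\ln(eN)}.$$
*The same bounds hold for $\rho_{\mathrm{box}}(n)$ with $N=n/2$. Moreover, $\rho(n,m)>1$ and $\rho_{\mathrm{box}}(n)>1$.*

The constant $60$ is not optimized. If $n=1$ or $m=1$, each linear form is the sum of a symmetrically truncated normal variable and an independent normal variable, either of which may be degenerate. Then $\rho(n,m)=1$ by Barreto et al. (2024). Their result therefore covers exactly the pairs $(n,m)$ for which symmetry forces strict sub-Gaussianity.

Invertible affine maps preserve $R$ and the number of slabs. For the upper bound we may thus work with a standard normal vector truncated to $K$, which we denote by $Y_{\mathrm T}$. It is centered, so
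$$\Lambda(\xi):=\ln\mathbb E\big[e^{\langle\xi,Y_{\mathrm T}\rangle}\big]$$
is convex and nonnegative, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$. We prove the following more precise statement.

**Theorem 2.2.** *Let $n,m,N$ be as in Theorem 2.1, and let $K$ be an intersection of at most $m$ slabs, with nonempty interior. If $\operatorname{Var}[\langle\theta,Y_{\mathrm T}\rangle]=2$, then*
$$\Lambda(t\theta)\le N\ell(t)+30\,t^2\sqrt{N\ln(eN)}\qquad\text{for all }t\ge1 .$$

Theorem 3.1 shows that the leading term $N\ell(t)$ cannot be lowered for any fixed $t>1$.

*Proof of Theorem 2.2.* The variable $V=|\langle\theta,Y_{\mathrm T}\rangle|$ has a log-concave density on $[0,\infty)$. For such a variable, $(\mathbb E[V^k]/k!)^{1/k}$ is non-increasing in $k$ (Karlin et al., 1961). Hence $\mathbb E[V^{2k}]\le(2k)!$, and
$$\Lambda(t\theta)\le-\ln(1-t^2)\qquad\text{for }|t|<1. \tag{2.1}$$
The plan is to extrapolate from a point close to $\theta$, where (2.1) still applies, to its multiples.

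**Case $m$ finite.** After discarding redundant slabs, write $K=\{x:|\langle u_i,x\rangle|\le1\text{ for all }i\}$, with at most $m$ nonzero and pairwise non-parallel vectors $u_i$. Let $w_j$ run over the vectors $\pm u_i$, and let $\bar\jmath$ be the index with $w_{\bar\jmath}=-w_j$.

For $\xi\in\mathbb R^n$, let $Y^\xi$ have density $f_\xi(x)\propto e^{\langle\xi,x\rangle-|x|^2/2}\mathbf 1_K(x)$. Define the following quantities, which depend on $\xi$:
$$b:=\mathbb E[Y^\xi]=\nabla\Lambda(\xi),\qquad h_j:=1-\langle w_j,b\rangle>0,$$
$$p_j:=\frac1{|w_j|}\int_{K\cap\{\langle w_j,x\rangle=1\}}f_\xi\,d\mathcal H^{n-1},\qquad q_j:=(p_j-p_{\bar\jmath})_+,\qquad D:=\sum_jq_jh_j .$$
Thus $p_j$ is the value at $1$ of the density of $\langle w_j,Y^\xi\rangle$, which is log-concave on $[-1,1]$ by Prékopa's theorem. The divergence theorem, applied to $f_\xi$ times a constant vector and to $f_\xi(x)(x-b)$, gives
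$$\xi-b=\sum_jp_jw_j=\sum_jq_jw_j,\qquad \sum_jp_jh_j=n-\mathbb E\big[|Y^\xi-b|^2\big]\le n. \tag{2.2}$$

The factor $1/2$ in the definition of $N$ comes from the next lemma.

**Lemma 2.3.** *If $f$ is a log-concave probability density on $[-1,1]$ with mean $\beta$, then $f(1)(1-\beta)\le\frac12+|\beta|$.*

*Proof of Lemma 2.3.* This is clear if $f(1)\le\frac12$. Otherwise choose $\lambda>0$ such that the density $g(x)=\lambda e^{\lambda x}/(2\sinh\lambda)$ satisfies $g(1)=f(1)$. The mean of $g$ is $\gamma(\lambda)=\coth\lambda-1/\lambda$.

The set $\{f\ge g\}$ is an interval containing $1$. If $x_0$ is its left endpoint, then $\int(x-x_0)(f-g)\,dx\ge0$, so $\beta\ge\gamma$.

The function $\gamma$ is concave on $(0,\infty)$, because $\sinh^3\lambda>\lambda^3\cosh\lambda$ (a proof is in Appendix A of Barreto et al., 2024). As $\gamma(0^+)=0$, we get $\lambda\gamma'\le\gamma$. Since $\gamma'=1-\gamma^2-2\gamma/\lambda$, this reads $\lambda(1-\gamma^2)\le3\gamma$. Finally $g(1)=\frac12(1+\lambda(1+\gamma))$, so
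$$f(1)(1-\beta)\le g(1)(1-\gamma)=\tfrac12\big(1-\gamma+\lambda(1-\gamma^2)\big)\le\tfrac12+\gamma\le\tfrac12+\beta.\qquad\square$$

At most one of $q_j$ and $q_{\bar\jmath}$ is nonzero, and $q_j\le p_j$. Hence (2.2) and Lemma 2.3 give
$$D\le\min\Big(n,\ \frac m2+m\delta\Big)\le(1+2\delta)N\qquad\text{whenever }|\langle u_i,b\rangle|\le\delta\text{ for all }i. \tag{2.3}$$

We next show that $D$ plays the role of a dimension. For a vector $h$ with positive entries, set
$$Z(\eta,h):=\int_{\{x:\ \langle w_j,x\rangle\le h_j\ \forall j\}}e^{\langle\eta,x\rangle-|x|^2/2}\,dx,\qquad S(h):=\min_{\eta\in\mathbb R^n}\ln Z(\eta,h).$$
The minimum exists because the domain of integration contains a neighborhood of the origin.

**Lemma 2.4.** *The function $S$ is concave in the variables $(\ln h_j)_j$.*

The proof is given in Appendix A. We use the lemma through the following consequence.

**Lemma 2.5.** *For all $\xi\in\mathbb R^n$ and $s\ge1$, with $b$ and $D$ evaluated at $\xi$,*
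$$\Lambda(s\xi)\le\frac{s^2+1}2\,\langle\xi,b\rangle+D\,\ell(s).$$

With $n$ in place of $D$, this is close in spirit to the dimensional inequalities of Fradelizi et al. (2016) and of Eskenazis and Moschidis (2021). For boxes we need the smaller quantity $D$.

*Proof of Lemma 2.5.* Let $c_K=\ln\int_Ke^{-|x|^2/2}dx$. Translating the variable of integration by $b$ gives
$$\Lambda(\xi)+c_K=\langle\xi,b\rangle-\tfrac12|b|^2+\ln Z(\xi-b,h).$$
The convex function $\ln Z(\cdot,h)$ has gradient $\mathbb E[Y^\xi-b]=0$ at $\xi-b$, so the last term equals $S(h)$.

Write the same identity at $s\xi$. Denote the mean there by $b+z$, and put $h'_j=h_j-\langle w_j,z\rangle>0$. Subtracting the two identities yields
$$\Lambda(s\xi)=\Lambda(\xi)+(s-1)\langle\xi,b\rangle+\Big[(s-1)\langle b,z\rangle-\tfrac12|z|^2\Big]+\Big[s\langle\xi-b,z\rangle+S(h')-S(h)\Big]. \tag{2.4}$$
The first bracket is at most $\frac12(s-1)^2|b|^2$.

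For the second bracket, let $h_j(\epsilon)=h_j^{1-\epsilon}(h'_j)^{\epsilon}$ with $0<\epsilon<1$. By Lemma 2.4 and the definition of $S$,
$$S(h')-S(h)\le\frac{S(h(\epsilon))-S(h)}\epsilon\le\frac{\ln Z(\xi-b,h(\epsilon))-\ln Z(\xi-b,h)}\epsilon .$$
The bounding hyperplanes are distinct, so $\ln Z(\xi-b,\cdot)$ is differentiable at $h$, with partial derivatives $p_j$. Put $r_j=\langle w_j,z\rangle/h_j<1$. Letting $\epsilon\to0$ gives
$$S(h')-S(h)\le\sum_jp_jh_j\ln(1-r_j)\le\sum_jq_jh_j\ln(1-r_j).$$
The last step holds because $\ln(1-r)\le-r$ and, by (2.2), $\sum_j(p_j-q_j)h_jr_j=0$. By (2.2) again, the second bracket in (2.4) is at most
$$\sum_jq_jh_j\big(sr_j+\ln(1-r_j)\big)\le D\max_{r<1}\big(sr+\ln(1-r)\big)=D\,\ell(s).$$

Convexity gives $\Lambda(\xi)\le\langle\xi,b\rangle$. By Prékopa's theorem, $\Lambda(\xi)-|\xi|^2/2$ is concave. Hence $b=A\xi$ with $A=\int_0^1\nabla^2\Lambda(r\xi)\,dr$ and $0\preceq A\preceq I$, so $|b|^2\le\langle\xi,b\rangle$. Inserting these bounds in (2.4) proves the lemma. $\square$

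To use (2.3), we need a tilt whose mean is nearly in the middle of every slab. We find it by a perturbation in the manner of Brøndsted and Rockafellar (1965). Fix $0<\delta\le\frac14$, and put
$$\theta_0=(1-2\delta)\theta,\qquad\theta_1=(1-\delta)\theta,\qquad\Delta=\delta^{-1}\ln(1/\delta).$$
By (2.1), both $\Lambda(\theta_0)$ and $\Lambda(\theta_1)$ are at most $\delta\Delta$. Let $c=(c_i)_i$ minimize the coercive convex function
$$c\mapsto\Lambda\Big(\theta_0+\sum_ic_iu_i\Big)+\delta\sum_i|c_i|,$$
and take $\xi=\theta_0+\sum_ic_iu_i$. Comparison with $c=0$ and the first-order conditions give
$$\sum_i|c_i|\le\Delta,\qquad|\langle u_i,b\rangle|\le\delta,\qquad c_i\langle u_i,b\rangle\le0 .$$
In particular, (2.3) applies and $\langle\xi,b\rangle\le\langle\theta_0,b\rangle$. By convexity,
$$\delta\Delta\ge\Lambda(\theta_1)\ge\Lambda(\xi)+\langle\theta_1-\xi,b\rangle\ge\langle\theta_1-\theta_0,b\rangle=\delta\langle\theta,b\rangle .$$
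Therefore $\langle\xi,b\rangle\le\Delta$.

Now let $t\ge1$ and $s=t/(1-2\delta)\in[t,2t]$. We have $t\theta=s\xi-s\sum_ic_iu_i$, and $|\langle u_i,Y_{\mathrm T}\rangle|\le1$. Lemma 2.5 and (2.3) then give
$$\Lambda(t\theta)\le\Lambda(s\xi)+s\Delta\le\frac{(s+1)^2}2\,\Delta+(1+2\delta)N\ell(s).$$
Since $\ell(s)\le s$ and $\ell(s)-\ell(t)\le s-t=2\delta s$, it follows that
$$\Lambda(t\theta)\le N\ell(t)+t^2\Big(\tfrac92\Delta+8\delta N\Big).$$
Choose $\delta=\frac14\sqrt{\ln(eN)/N}$. As $N\ge1$, we have $\delta\le\frac14$ and $\ln(1/\delta)\le\frac32\ln(eN)$. The last parenthesis is thus at most $(27+2)\sqrt{N\ln(eN)}$.

**Case $m=\infty$.** The set $K$ is a decreasing limit of finite intersections of slabs, and the previous case applies to each of them with $N=n$. Covariance matrices converge, and Laplace transforms converge locally uniformly, by dominated convergence. The bound passes to the limit, which proves Theorem 2.2. $\square$

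*Proof of the upper bounds in Theorem 2.1.* The number $R(Y_{\mathrm T})$ is the supremum of $\Lambda(t\theta)/t^2$ over $t>0$ and over $\theta$ with $\operatorname{Var}[\langle\theta,Y_{\mathrm T}\rangle]=2$.

- For $t\ge1$, this ratio is at most $\kappa N+30\sqrt{N\ln(eN)}$ by Theorem 2.2.
- For $\frac12\le t\le1$, convexity bounds it by $2\Lambda(\theta)\le60\sqrt{N\ln(eN)}$.
- For $t\le\frac12$, it is at most $4/3$ by (2.1).

A box is an intersection of $n$ slabs, so $\rho_{\mathrm{box}}(n)\le\rho(n,n)$. $\square$

## 3. Extremal truncations

This section proves the remaining assertions of Theorem 2.1. The examples use two slabs for each dimension of the base of a double cone.

**Theorem 3.1.** *Let $n,m,N$ be as in Theorem 2.1, and let $t\ge1$.*

1. *Some centered Gaussian vector in $\mathbb R^n$, truncated by at most $m$ slabs, has a linear form $V$ with $\operatorname{Var}[V]=2$ and $\ln\mathbb E[e^{tV}]>N\ell(t)$.*
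2. *With $N=n/2$, the same holds for truncation to $[-1,1]^n$, and $V$ can be a multiple of the difference of two coordinates.*
3. *Some centered bivariate normal vector truncated to $[-1,1]^2$ is not strictly sub-Gaussian.*

*All the Gaussian vectors are nondegenerate.*

Taking $t=t_*$ in items 1 and 2 gives the lower bounds $\kappa N$. Adding independent coordinates to the vector of item 3 gives $\rho(n,m)>1$ and $\rho_{\mathrm{box}}(n)>1$.

*Proof of Theorem 3.1.* For an integer $r\ge2$, let $W_r$ have density $\frac r2(1-|x|)^{r-1}$ on $[-1,1]$. Then $\mathbb E|W_r|=1/(r+1)$ and $\operatorname{Var}[W_r]=2/((r+1)(r+2))$. Consequently
$$\mathbb E\big[e^{r|W_r|}\big]>1+\frac r{r+1}+\frac{r^2}{(r+1)(r+2)}\ge2 .$$
Substituting $y=1-x$ and then $z=ty$, we obtain
$$\mathbb E\big[e^{trW_r}\big]\ge\frac12\int_0^{1/t}e^{tr(1-y)}ry^{r-1}dy=\frac{e^{r\ell(t)}}2\int_0^1e^{r(1-z)}rz^{r-1}dz=\frac{e^{r\ell(t)}}2\,\mathbb E\big[e^{r|W_r|}\big].$$
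The Laplace transform of $W_r$ increases on $[0,\infty)$. Hence $V_r=\sqrt{(r+1)(r+2)}\,W_r$ satisfies
$$\operatorname{Var}[V_r]=2,\qquad\ln\mathbb E\big[e^{tV_r}\big]>r\,\ell(t).$$
This inequality is strict. For items 1 and 2, it is therefore enough to construct linear forms with values in $[-1,1]$ that converge in law to $W_r$, for some $r\ge\max(2,N)$.

**Case of $m$ slabs.** Let $k=\min(n-1,\lfloor m/2\rfloor)$, so that $k\ge1$ and $k+1\ge N$. Take $X\sim\mathcal N(0,\sigma^2I)$ and the $2k$ constraints $|x_i\pm x_n|\le1$, $1\le i\le k$. They are equivalent to $|x_i|\le1-|x_n|$. Put
$$g_\sigma(x)=\int_0^{(1-|x|)_+}e^{-a^2/(2\sigma^2)}da .$$
After truncation, $X_n$ has density proportional to $e^{-x^2/(2\sigma^2)}g_\sigma(x)^k$. As $\sigma\to\infty$, $g_\sigma(x)\to(1-|x|)_+$ uniformly, so this law converges to that of $W_{k+1}$.

**Case of the cube.** Let $k=\lfloor n/2\rfloor$, and let $G_1,\dots,G_k,G'_1,\dots,G'_k$ be independent standard normal variables. Set
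$$A_i=\sigma G_i,\qquad B_1=\sigma G'_1,\qquad B_i=B_1+G'_i/\sigma\quad(i\ge2),$$
$$X_{2i-1}=A_i+B_i,\qquad X_{2i}=A_i-B_i .$$
If $n$ is odd, add one independent standard normal coordinate. The vector $X$ is nondegenerate, and the constraints on its first $2k$ coordinates read $|A_i|+|B_i|\le1$. After truncation, $B_1=(X_1-X_2)/2$ has density proportional to
$$e^{-x^2/(2\sigma^2)}\,g_\sigma(x)\,\big(\mathbb E[g_\sigma(x+G_1/\sigma)]\big)^{k-1}.$$
This law again converges to that of $W_{k+1}$, and $k+1\ge n/2$.

**Case of the square.** Let $X=(A+B,A-B)$, with independent $A\sim\mathcal N(0,\sigma^2)$ and $B\sim\mathcal N(0,\epsilon^2)$. Truncate to $[-1,1]^2$ and let $\sigma\to\infty$. The law of $B/\epsilon$ converges, with all its moments, to the law with density proportional to $\phi(x)(1-\epsilon|x|)_+$, where $\phi$ is the standard normal density.

Let $M_j=\int x^j\phi(x)(1-\epsilon|x|)_+dx$ and $a=\sqrt{2/\pi}$. Up to errors $O(\epsilon^2)$,
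$$M_0=1-a\epsilon,\qquad M_2=1-2a\epsilon,\qquad M_4=3-8a\epsilon .$$
Thus $M_0M_4-3M_2^2=a\epsilon+O(\epsilon^2)$. For small $\epsilon$ and then large $\sigma$, the truncated variable satisfies $\mathbb E[B^4]>3\,\mathbb E[B^2]^2$. Expanding the inequality of Definition 1.1 to order four at $t=0$ shows that $\operatorname{Var}[B]$ is not a variance proxy. $\square$

## 4. Future research directions

Theorem 2.1 identifies the leading term of the worst ratio, but not the second-order term. It also leaves open the exact values in small dimension, starting with $\rho_{\mathrm{box}}(2)$.

Our examples on the cube have nearly singular covariance matrices. It would be useful to know how the worst ratio depends on the condition number of $\Sigma$, and for which correlations a bivariate normal vector truncated to a centered square remains strictly sub-Gaussian.

## Appendix A. Proofs for truncated Gaussian random vectors

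This appendix proves Lemma 2.4. The use of moment coordinates, the test functions, the tensor estimate (Lemma A.3) and the density argument (Lemma A.4) come from OpenAI (2026). In that work, evenness centers the measure and removes the linear functions. Here the minimum over $\eta$ does both.

### A.1 A sufficient condition for concavity

Fix $h$ with positive entries and real numbers $a_j$. We must show that $t\mapsto S((h_je^{ta_j})_j)$ is concave.

Let $\omega_0$ be a smooth convex function that vanishes on $(-\infty,1]$, is positive on $(1,\infty)$, and is affine on $[2,\infty)$. For $\alpha>0$, put $\omega=\alpha\omega_0$ and
$$F(t,\eta)=\ln\int_{\mathbb R^n}\exp\Big(\langle\eta,x\rangle-\frac{|x|^2}2-\sum_j\omega\Big(\frac{\langle w_j,x\rangle}{h_je^{ta_j}}\Big)\Big)dx,\qquad S_\alpha(t)=\min_\eta F(t,\eta).$$
As $\alpha\uparrow\infty$, $F(t,\eta)$ decreases to $\ln Z(\eta,(h_je^{ta_j})_j)$. Exchanging the infima over $\alpha$ and $\eta$ shows that $S_\alpha(t)$ decreases to $S((h_je^{ta_j})_j)$. So it suffices to prove $S_\alpha''\le0$.

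The function $F$ is smooth, and it is coercive in $\eta$ with positive definite Hessian $F_{\eta\eta}$. The implicit function theorem gives $S''_\alpha=F_{tt}-F_{t\eta}F_{\eta\eta}^{-1}F_{\eta t}$ at the minimizer.

Fix $t$, and let $\nu=e^{-U}dx$ be the probability measure proportional to the integrand at the minimizing $\eta$. It is centered, because $\nabla_\eta F=0$. From now on $\mathbb E$ denotes integration against $\nu$. Put
$$\hat w_j=\frac{w_j}{h_je^{ta_j}},\qquad s_j=\langle\hat w_j,x\rangle,\qquad g=\sum_ja_js_j\,\omega'(s_j),$$
$$Q=\sum_ja_j^2\,\mathbb E\big[s_j\omega'(s_j)+s_j^2\omega''(s_j)\big].$$
Then $F_{tt}=\operatorname{Var}[g]-Q$, $F_{t\eta}=\operatorname{Cov}(g,x)$ and $F_{\eta\eta}=\operatorname{Cov}(x)$. Let $g^\perp$ be the projection of $g$ onto the orthogonal complement of the affine functions in $L^2(\nu)$. We get $S''_\alpha(t)=\mathbb E[(g^\perp)^2]-Q$, so Lemma 2.4 follows from the next statement.

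**Proposition A.1.** *One has $\mathbb E[(g^\perp)^2]\le Q$.*

We shall use that
$$\nabla^2U=I+\sum_j\omega''(s_j)\,\hat w_j\hat w_j^{\top}\succeq I. \tag{A.1}$$

### A.2 Notation and preliminary results

We work in the coordinates given by the theory of moment measures (Cordero-Erausquin and Klartag, 2015; see also Fathi, 2019).

**Lemma A.2.** *There is a smooth function $\varphi$ on $\mathbb R^n$, with $0\prec\nabla^2\varphi\preceq4I$, such that $\nabla\varphi$ is a diffeomorphism of $\mathbb R^n$ that maps the probability measure $e^{-\varphi(y)}dy$ to $\nu$.*

*Proof.* We use the following published result (Berman and Berndtsson, 2013, Theorem 1.1; Klartag, 2014, Proposition 3.1 and Remark 3.5). Suppose that a centered probability measure on a Euclidean ball has density $e^{-V}$, with $V$ smooth up to the boundary and $\nabla^2V\succeq I$. Then it is the image of a probability measure $e^{-\varphi}dy$ under $\nabla\varphi$, where $\varphi$ is smooth on $\mathbb R^n$ and $0\prec\nabla^2\varphi\preceq4I$.

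Apply this to $\nu_r=e^{-U_r}dx\propto e^{\langle\eta_r,x\rangle}\mathbf 1_{\{|x|<r\}}\nu$, where $\eta_r$ minimizes $\int_{|x|<r}e^{\langle\eta,x\rangle}d\nu$ and hence centers $\nu_r$. These convex functions of $\eta$ converge to one whose unique minimizer is $0$. So $\eta_r\to0$, and $U_r\to U$ locally smoothly, as $r\to\infty$. Translate the resulting potentials $\varphi_r$ so that their minimum is at $0$.

For any $y,y'$ and $x=\nabla\varphi_r(y)$, convexity and minimality at $0$ give
$$\varphi_r(y')-\varphi_r(0)+\langle x,y\rangle\ge\langle x,y'\rangle_+ .$$
Integrate against $e^{-\varphi_r(y)}dy$. The integral of $\langle x,y\rangle$ is $n$, and the densities of $\nu_r$ are uniformly bounded below on the unit ball. Thus, for some $c>0$ and all large $r$,
$$c|y'|-n\le\varphi_r(y')-\varphi_r(0)\le2|y'|^2 .$$
Since $\int e^{-\varphi_r}=1$, the values $\varphi_r(0)$ are bounded, and the functions $e^{-\varphi_r}$ have a common integrable majorant.

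The change of variables formula reads $\ln\det\nabla^2\varphi_r=U_r(\nabla\varphi_r)-\varphi_r$. On each fixed ball, its right-hand side is uniformly bounded and uniformly Lipschitz. Together with $\nabla^2\varphi_r\preceq4I$, this makes the equation uniformly elliptic there. The interior Evans–Krylov and Schauder estimates then bound all derivatives locally.

A subsequence therefore converges locally smoothly to a function $\varphi$ with $0\prec\nabla^2\varphi\preceq4I$. By dominated convergence, $\nabla\varphi$ maps $e^{-\varphi}dy$ to $\nu$. It is an injective local diffeomorphism with dense image. The Legendre transform of $\varphi$ has a convex dense domain, so it is finite everywhere. Hence $\nabla\varphi$ is onto. $\square$

Write $x=\nabla\varphi(y)$, and regard $\tau=\nabla^2\varphi(y)$ as a function of $x$. Derivatives are taken in $x$ unless stated otherwise. For a vector field $v$, let $Jv=(\partial_jv_i)_{i,j}$ and $\operatorname{div}_\nu v=\operatorname{div}v-\langle\nabla U,v\rangle$. Then $\mathbb E[f\operatorname{div}_\nu v]=-\mathbb E\langle\nabla f,v\rangle$ when $f$ or $v$ has compact support.

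In the coordinates $y$, the measure is $e^{-\varphi}dy$, the field $v$ becomes $\tau^{-1}v$, and Jacobian matrices are multiplied on the right by $\tau$. Hence
$$\operatorname{div}_\nu(\tau v)=\operatorname{tr}(Jv\,\tau)-\langle x,v\rangle. \tag{A.2}$$
For compactly supported fields $v,w$, two integrations by parts, in $x$ and in $y$ respectively, give
$$\mathbb E[\operatorname{div}_\nu v\,\operatorname{div}_\nu w]=\mathbb E\big[\operatorname{tr}(Jv\,Jw)+\langle\nabla^2U\,v,w\rangle\big], \tag{A.3}$$
$$\mathbb E[\operatorname{div}_\nu v\,\operatorname{div}_\nu w]=\mathbb E\big[\operatorname{tr}\big(J(\tau^{-1}v)\,\tau\,J(\tau^{-1}w)\,\tau\big)+\langle\tau^{-1}v,w\rangle\big]. \tag{A.4}$$

Define the symmetric elliptic operator
$$Lf=\operatorname{div}_\nu(\tau\nabla f)=\operatorname{tr}(\tau\nabla^2f)-\langle x,\nabla f\rangle .$$
Let $(e_l)$ be the canonical basis. To each $k\in C_c^\infty(\mathbb R^n)$ we associate
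$$B=\nabla^2k,\qquad M=\tau B\tau,\qquad v=\big(\operatorname{div}_\nu(Me_l)\big)_{1\le l\le n},\qquad\psi=\operatorname{div}_\nu v .$$

**Lemma A.3.** *One has $\psi=L(L+1)k$ and*
$$\mathbb E[\psi^2]\ge\mathbb E\big[\langle\nabla^2U\,v,v\rangle+\operatorname{tr}(\nabla^2U\,M\tau^{-1}M)\big].$$

*Proof.* The pointwise statements below are covariant under the linear changes $x\mapsto Px$, $y\mapsto P^{-\top}y$, which send $\tau$ to $P\tau P^\top$ and $B$ to $P^{-\top}BP^{-1}$. To check them at a given point, we may thus assume that $\tau=I$ and $B=\operatorname{diag}(\lambda_i)$ there. At that point $\partial_j\tau_{il}=C_{ijl}$, where $C=\nabla_y^3\varphi$ is fully symmetric. Writing $k_{ijl}$ for the third derivatives of $k$, we have
$$\partial_jM_{il}=k_{ijl}+(\lambda_i+\lambda_l)C_{ijl},$$
$$\partial_i(\tau B)_{jl}=k_{ijl}+\lambda_lC_{ijl},\qquad\partial_j(B\tau)_{il}=k_{ijl}+\lambda_iC_{ijl}.$$

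By (A.2), at this point
$$v_l=\sum_i(k_{iil}+\lambda_iC_{iil})-\lambda_lx_l=\partial_l(L+1)k .$$
In general coordinates this says $v=\tau\nabla(L+1)k$. Hence $\psi=L(L+1)k$. Moreover, the components of $v$ are the partial derivatives of a function of $y$, so $Jv\,\tau$ is symmetric.

Next consider
$$T:=\sum_l\mathbb E\big[\operatorname{div}_\nu(Me_l)\operatorname{div}_\nu(\tau Be_l)\big]=-\mathbb E\operatorname{tr}(Jv\,\tau B).$$
Evaluate $T$ once by (A.3) and once by (A.4), and add the results:
$$2T=\mathbb E\big[\Theta+\operatorname{tr}(\nabla^2U\,M\tau^{-1}M)+\operatorname{tr}((\tau B)^2)\big].$$
Here $\Theta$ collects the two Jacobian terms, summed over $l$. It is a full tensor contraction, so it is invariant under the linear changes above. In the normalized coordinates,
$$\begin{aligned}\Theta&=\sum_{i,j,l}\Big[\big(k_{ijl}+(\lambda_i+\lambda_l)C_{ijl}\big)\big(k_{ijl}+\lambda_lC_{ijl}\big)+\big(k_{ijl}+\lambda_iC_{ijl}\big)k_{ijl}\Big]\\&=2\sum_{i,j,l}\Big(k_{ijl}+\frac{\lambda_i+\lambda_l}2\,C_{ijl}\Big)^2\ \ge0,\end{aligned}$$
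where the second line follows by symmetrizing in $i$ and $l$.

Finally, $(Jv+\tau B)\tau$ is symmetric and $\tau\succ0$, so $\operatorname{tr}((Jv+\tau B)^2)\ge0$. Therefore
$$\mathbb E\operatorname{tr}((Jv)^2)\ge2T-\mathbb E\operatorname{tr}((\tau B)^2)\ge\mathbb E\operatorname{tr}(\nabla^2U\,M\tau^{-1}M).$$
Identity (A.3) with $w=v$ completes the proof. $\square$

**Lemma A.4.** *If $f\in L^2(\nu)$ is orthogonal to $L(L+1)k$ for every $k\in C_c^\infty(\mathbb R^n)$, then $f$ is affine.*

*Proof.* By elliptic regularity $f$ is smooth, and $z=Lf$ satisfies $Lz=-z$. Write $\Gamma(f_1,f_2)=\langle\tau\nabla f_1,\nabla f_2\rangle$ and $\Gamma(f_1)=\Gamma(f_1,f_1)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

For $r\ge1$, let $\chi(x)=\chi_1(x/r)$, where $0\le\chi_1\le1$ is smooth, has compact support, and equals one on the unit ball. Since $\tau$ is bounded, $\Gamma(\chi)\le c/r^2$ and $|L\chi|\le c$. Here and below, $c$ denotes constants independent of $r$.

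For $\zeta\in C_c^\infty(\mathbb R^n)$ and smooth $f_1$, integration by parts gives
$$\mathbb E[\Gamma(\zeta f_1)]=-\mathbb E[\zeta^2f_1Lf_1]+\mathbb E[f_1^2\,\Gamma(\zeta)]. \tag{A.5}$$
With $\zeta=\chi^3$ and $f_1=z$, this yields $\mathbb E[\chi^6\Gamma(z)]\le c\|\chi^2z\|^2$. We also have
$$L(\chi^4z)=-\chi^4z+8\chi^3\Gamma(\chi,z)+zL(\chi^4),\qquad|L(\chi^4)|\le c\chi^2 .$$
It follows that
$$\|\chi^2z\|^2=\mathbb E[fL(\chi^4z)]\le c\|f\|\,\|\chi^2z\| .$$
Letting $r\to\infty$, we get $z\in L^2(\nu)$ and $\mathbb E[\Gamma(z)]<\infty$.

Now take $k=\chi z$. Then $(L+1)k=zL\chi+2\Gamma(\chi,z)$ tends to zero in $L^2(\nu)$, and $Lk$ stays bounded. Two integrations by parts give
$$\mathbb E\operatorname{tr}((\tau B)^2)=\mathbb E[k\psi]=\mathbb E[Lk\,(L+1)k]\longrightarrow0 .$$
The integrand on the left is the squared Hilbert–Schmidt norm of $\tau^{1/2}B\tau^{1/2}$, and $B=\nabla^2z$ on $\{|x|<r\}$. Thus $z$ is affine.

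Finally, $L(f+z)=0$ and $f+z\in L^2(\nu)$. By (A.5), $\mathbb E[\Gamma(\chi(f+z))]\to0$, so $f+z$ is constant. $\square$

### A.3 Proof of the sufficient condition

*Proof of Proposition A.1.* Let $k\in C_c^\infty(\mathbb R^n)$. We have
$$\nabla g=\sum_ja_j\big(\omega'(s_j)+s_j\omega''(s_j)\big)\hat w_j,\qquad\langle\hat w_j,v\rangle=\operatorname{div}_\nu(M\hat w_j).$$
Start from $\mathbb E[g\psi]=-\mathbb E\langle\nabla g,v\rangle$, and integrate the terms containing $\omega'$ by parts once more:
$$2\,\mathbb E[g\psi]=\sum_j\mathbb E\Big[\omega''(s_j)\big(2a_j\langle M\hat w_j,\hat w_j\rangle-2a_js_j\langle\hat w_j,v\rangle\big)\Big].$$
Since $\omega''\ge0$, completing squares bounds the right-hand side by
$$\sum_ja_j^2\,\mathbb E\Big[\omega''(s_j)\big(\langle\tau\hat w_j,\hat w_j\rangle+s_j^2\big)\Big]+\sum_j\mathbb E\Big[\omega''(s_j)\big(\langle M\tau^{-1}M\hat w_j,\hat w_j\rangle+\langle\hat w_j,v\rangle^2\big)\Big].$$

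By (A.2), $\operatorname{div}_\nu(\tau\hat w_j)=-s_j$. As $\tau$, $\omega'$ and $\omega''$ are bounded, an integration by parts with a cutoff gives
$$\mathbb E\big[\omega''(s_j)\langle\tau\hat w_j,\hat w_j\rangle\big]=\mathbb E[s_j\omega'(s_j)].$$
The first sum therefore equals $Q$. The second is at most $\mathbb E[\psi^2]$, by (A.1) and Lemma A.3. Hence
$$2\,\mathbb E[g\psi]-\mathbb E[\psi^2]\le Q .$$
By Lemma A.4, $g^\perp$ is a limit in $L^2(\nu)$ of functions $\psi=L(L+1)k$. Passing to the limit gives $\mathbb E[(g^\perp)^2]\le Q$. This proves Proposition A.1, and with it Lemma 2.4. $\square$
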